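# Pure Equilibria Against a Fully Informed Designer: The Optimal PoA-Consistency of Monotone Coordination Mechanisms for Polynomial Latencies

Claude

*Autonomous unpublished manuscript*

## Abstract

A coordination mechanism adds load-dependent delays to the resources of a congestion game, and these delays count in the social cost. Christodoulou, Christoforidis, Sgouritsa and Vlachos recently showed that a prediction of the demand improves the *best* equilibrium. We determine what it can do for the *worst pure Nash equilibrium* of unweighted atomic games with polynomial latencies of degree $d$, when the modified latencies are nondecreasing. The optimal ratio is

$$\rho_d=\min_{0<\mu<1}\ \max_{c\ge 0}\ \frac{(c+1)^d\,B(c,1/\mu)}{1-\mu},$$

where $B$ is Erlang's loss function.

Our main result is the lower bound. For every $\varepsilon>0$ we construct one finite game in which *every* nondecreasing modification has a *pure* equilibrium of cost at least $\rho_d-\varepsilon$ times the original optimum. The designer may know the whole game, use arbitrarily large delays, and ignore robustness. A mechanism with finite robustness matches the bound. For $d\le6$ a mechanism without predictions also matches it; in the affine case the value is $(23-\sqrt{17})/8\approx2.36$. For large $d$, predictions are worth a factor $e^{\Theta(d/\ln d)}$.

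## 1 Introduction

The Price of Anarchy (PoA) of atomic congestion games is $5/2$ for affine latencies [AAE05, CK05] and $((1+o(1))\,d/\ln d)^{d+1}$ for polynomials of degree $d$ [ADGMS11]. A basic design question is how far these numbers can be lowered by slowing resources down.

**Coordination Mechanisms.** A coordination mechanism [CKN09, CMP14] increases the latencies. Its equilibria are evaluated with the increased latencies and compared with the original optimum. Classically the designer does not know the demand. Christodoulou, Christoforidis, Sgouritsa and Vlachos supply a prediction of it. On non-atomic parallel links they make all equilibria optimal when the prediction is correct [CCSV26a]. In general congestion games they obtain such a guarantee for one selected equilibrium [CCSV26b].

The corresponding measure for the worst equilibrium is *PoA-Consistency*. For atomic games, [CCSV26b, Theorems 6 and 7] shows that PoA-Consistency $1$ forces unbounded robustness, and gives lower bounds on robustness for values below $1.281$. This leaves open whether a correct prediction can bring all pure equilibria close to the optimum.

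The usual lower-bound instances do not answer this question. They exhibit one bad pure equilibrium, which an informed designer can target. A hard instance must have a bad pure equilibrium for every way of treating its resources, including treatments tailored to the equilibria that the instance was built to contain.

### 1.1 Contributions

We settle the question for *monotone* mechanisms, whose modified latencies are nondecreasing, in unweighted atomic games with polynomial latencies. Monotonicity is also assumed in [CMP14] and in the error-tolerance lower bounds of [CCSV26b].

#### 1.1.1 Positive Results

**PoA-Consistency.** A monotone mechanism achieves PoA-Consistency $\rho_d$ with finite PoA-Robustness (Theorem 1).

**The value of predictions.** For $d\le 6$, the ratio $\rho_d$ is achievable without a prediction. For large $d$, the best monotone prediction-free ratio is $\rho_d\,e^{\Theta(d/\ln d)}$ (Theorem 2). Both ratios are below the original PoA by a factor $e^{(1+o(1))d}$.

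These upper bounds are short smoothness arguments, included to show that the lower bound is exact.

| $d$ | No mechanism [ADGMS11] | $\rho_d$ (delays counted) | Refunded taxes [CKK10, BV19] |
|---|---|---|---|
| 1 | 2.5 | 2.360 | 2 |
| 2 | 9.58 | 7.096 | 5 |
| 3 | 41.54 | 25.53 | 15 |
| 4 | 267.64 | 102.13 | 52 |
| 5 | 1513.57 | 437.29 | 203 |
| 6 | 12345.20 | 2186.5 | 877 |

*Table 1. Guarantees for the worst equilibrium.*

#### 1.1.2 Impossibility Results

Our main result, Theorem 3, is that **no monotone mechanism has PoA-Consistency below $\rho_d$, even for pure equilibria and with no robustness requirement**. Thus the optimal value is the same for pure, mixed and coarse correlated equilibria. For $d\le6$ there is no trade-off between PoA-Consistency and PoA-Robustness: one prediction-free mechanism optimizes both.

The hard games are asymmetric, very large, and not network games. We leave open network games and non-monotone modifications.

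#### 1.1.3 Techniques

**Erlang loads.** If the loads follow a truncated Poisson law, the price of entering a resource and the cost paid on it satisfy an identity that holds for *every* modification. At a point of indifference, this identity yields $\rho_d$.

**Closing the game under the designer's replies.** We realize these loads using a random coordinate on which the designer's delays have little influence. The designer may favor the resulting strategies, so the game must also contain strategies built on top of them, and so on. We stop this recursion by making the construction monotone. Every strategy of the last generation then dominates one of the previous generation.

**Exact pure equilibria.** We connect many copies of this gadget by random menus, so that deviators pay the full entry price. Large delays are handled in two ways. A longer strategy may omit a few resources, and one player may occupy positions in several copies. An integer-programming exchange argument makes the number of players exact.

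### 1.2 Further Related Work

**Coordination mechanisms.** Prediction-free improvements for non-atomic parallel links appear in [CMP14, WYC16]. The mechanisms of [CCSV26b] have PoA-Robustness bounds of at least $5/2$ in affine atomic games. Their guarantees for potential minimizers are not retained by our mechanisms.

**Taxes.** Caragiannis, Kaklamanis and Kanellopoulos [CKK10] initiated the study of taxes in atomic games, including taxes that count in the cost. They proved that their factor $2$ for refunded taxes is tight for mixed equilibria. Bilò and Vinci [BV19] obtained the Bell numbers for refunded taxes. Paccagnan and Gairing [PG24] proved these optimal among efficiently computable interventions unless P = NP. Optimal local refunded taxes are found in [PCFM21, SV20]. Our upper bounds adapt the recursions used in these works. Our lower bound needs no complexity or locality assumption.

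**Tools.** We use smoothness [Rou15], Erlang's distribution [Erl17], and an energy increment as in weak regularity [FK99]. The product space resembles the partition systems of [Fei98, PG24]. Lemma 5 is a standard Graver-basis and proximity argument [Gra75, MSW04, EW20], which we prove for completeness.

## 2 Model and Notation

**Atomic congestion games.** Each resource $e$ has a latency $\ell_e(x)=\sum_{k=0}^d a_{e,k}x^k$, with $a_{e,k}\ge0$ and $d\ge1$. The *demand* specifies the players and their strategies, which are sets of resources. A player pays the sum of the latencies of her resources at their loads. The social cost is the sum of these payments, and $C_{opt}$ is its minimum. Pure equilibria exist, since minimizers of Rosenthal's potential $\Phi$ are equilibria [Ros73].

**Learning-augmented coordination mechanisms.** A mechanism sees the resources, their latencies and a predicted demand. It chooses finite-valued functions $\hat\ell_e\ge\ell_e$, and is *monotone* if these are nondecreasing. Write $\hat C$ for the social cost under $\hat\ell$.

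Its *PoA-Consistency* is the supremum of $\hat C/C_{opt}$ over instances and pure equilibria when the prediction is correct. Its *PoA-Robustness* is the same supremum over arbitrary actual demands. Let $\omega_d$ be the infimum of the PoA-Robustness over monotone mechanisms that ignore the prediction. We impose no computational restrictions.

**Erlang's formula.** Let $\mathrm{Er}(c,A)$ be the Poisson law of mean $A$ conditioned to be at most $c$. Let $B(c,A)$ be its probability of the value $c$. Then $B(c,1/s)=1/I_c(s)$, where

$$I_c(s)=\sum_{j=0}^c\frac{c!}{(c-j)!}s^j,\qquad I_{c+1}(s)=1+(c+1)sI_c(s).\tag{1}$$

For $X\sim\mathrm{Er}(c,A)$ and any function $g$, telescoping gives

$$A\,\mathbb E\,g(X+1)-\mathbb E[Xg(X)]=A\,B(c,A)\,g(c+1).\tag{2}$$

Put $\lambda(s)=\max_{c\ge0}(c+1)^d/I_c(s)$, so that $\rho:=\rho_d=\min_{0<\mu<1}\lambda(\mu)/(1-\mu)$. The following lemma is proved in Appendix A.1.

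**Lemma 1 (Tangent Lemma).**

(a) *The function $B(c,A)$ decreases in $c$ and increases in $A$. There are numbers $s_0>s_1>\cdots\to0$ such that $c$ attains the maximum in $\lambda(s)$ exactly for $s\in[s_c,s_{c-1}]$, where $s_{-1}=\infty$.*

(b) *There is a minimizer $\mu_*$ in the definition of $\rho$ with the following property. Put $\beta=\rho/(1-\mu_*)$ and $L(u)=\rho+\beta(u-1)$. Then*

$$u\lambda(s)\ge(1-us)L(u)\qquad\text{whenever }u,s>0\text{ and }us<1.$$

## 3 Coordination Mechanisms for Atomic Games

**Theorem 1.** *For polynomial latencies of degree $d$, there is a monotone mechanism with PoA-Consistency at most $\rho_d$ and PoA-Robustness bounded in terms of $d$.*

**Theorem 2.** *For $d\le6$, $\omega_d=\rho_d$. As $d\to\infty$,*

$$\rho_d=\Big((1+o(1))\frac{d}{e\ln d}\Big)^{d}\qquad\text{and}\qquad\omega_d=\rho_d\,e^{\Theta(d/\ln d)}.$$

Both proofs modify each monomial $x^k$ separately, replacing it by a function $f\ge x^k$. Suppose that, for all $x\ge0$ and for $y$ equal to the optimal load of the resource,

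$$y\,f(x+1)\le\lambda y^{k+1}+\mu\,x f(x).\tag{3}$$

Summing the equilibrium conditions for deviations to the optimum gives $\hat C\le\lambda C_{opt}+\mu\hat C$. The ratio is therefore at most $\lambda/(1-\mu)$. The same bound holds for coarse correlated equilibria [Rou15].

### 3.1 Warmup - Affine Latencies

Let $\mu=(\sqrt{17}-1)/8$ and $\lambda=(7-\sqrt{17})/2$. Replace $ax+b$ by $a\max\{x,\lambda\}+b$. This uses no prediction and only delays a player who is alone on a resource.

We check (3) for $k=1$ and every $y\ge1$. The case $x=0$ is immediate. For $x=1,2$ and $y=1$, it holds with equality, because $\lambda(1+\mu)=2$ and $\lambda+4\mu=3$. For these $x$ and $y\ge2$, it follows by substitution. For $x\ge3$, use $\lambda y^2+\mu x^2\ge2\sqrt{\lambda\mu}\,xy\ge\frac43xy$.

Hence $\omega_1\le\lambda/(1-\mu)=(23-\sqrt{17})/8$. Appendix A.1 shows that $\mu=\mu_*$, so this number is $\rho_1$.

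### 3.2 Bounded-degree Polynomials

**Proof of Theorem 1.** Let $\mu=\mu_*$, $\lambda=\lambda(\mu)$, $j_0=\lceil2^d/\mu\rceil$ and $R=\lambda I_{j_0}(\mu)$. For $j\ge1$ define

$$G_k(j)=\min\{\lambda I_{j-1}(\mu),\,Rj^k\}.$$

This function is nondecreasing, with $G_k(1)=\lambda$ and $j^k\le G_k(j)\le Rj^k$. It satisfies

$$G_k(j+1)\le\lambda+\mu jG_k(j).$$

If the first term attains the minimum at $j$, this follows from (1). Otherwise $j>j_0$, and $(j+1)^k\le\mu j^{k+1}$.

The mechanism computes the load $y$ of each resource in an optimum for the predicted demand. If $y=0$, it leaves the resource unchanged. Otherwise it replaces $x^k$ by

$$f(x)=\begin{cases}\lambda x^k,&x\le y,\\ y^kG_k(\lceil x/y\rceil),&x>y.\end{cases}$$

Then $f$ is nondecreasing and $x^k\le f(x)\le2^dRx^k$. For $x<y$, (3) is immediate. For $x\ge y$, put $j=\lfloor x/y\rfloor$. Then

$$yf(x+1)=y^{k+1}G_k(j+1)\le\lambda y^{k+1}+\mu\,(jy)\,y^kG_k(j)\le\lambda y^{k+1}+\mu xf(x).$$

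This proves consistency.

For robustness, note that for every $\mu'>0$ there is $\lambda'$ with $y(x+1)^k\le\lambda'y^{k+1}+\mu'x^{k+1}$ for all integers $x,y\ge0$ and $k\le d$. Taking $\mu'=1/(2^{d+1}R)$ gives (3) for all $y$, with constants $2^dR\lambda'$ and $1/2$. ∎

The next lemma gives the prediction-free mechanisms.

**Lemma 2.** *Let $j\ge1$ be an integer, $\mu\in(0,1)$ and $\lambda=\lambda(\mu/j)$. Suppose that*

$$y(x+1)^k\le\lambda y^{k+1}+\mu x^{k+1}\tag{4}$$

*for all integers $1\le k\le d$, $y\ge1$ and $x>(j+1)\lambda^{1/k}-1$. Then $\omega_d\le\lambda/(1-\mu)$.*

*Proof.* Leave constant terms unchanged. For $k\ge1$, use $f(x)=\max\{x^k,h(x)\}$, where

$$h(x)=\min\{\lambda I_{x-1}(\mu/j),\ \lambda(j+1)^k\}.$$

We have $h(x+1)\le\lambda+(\mu/j)xh(x)$. Before the cap is exceeded, this follows from (1). Afterwards, (1) at the first point exceeding the cap shows that the right side exceeds the cap.

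Suppose $f(x+1)=h(x+1)$. Then (3) follows from this recursion when $y\le j$, and from the cap when $y>j$. Otherwise $(x+1)^k>\lambda(j+1)^k$, since $\lambda I_x(\mu/j)\ge(x+1)^d$. Now (4) applies. ∎

Appendix A.2 verifies (4) with $j=1$ and $\mu=\mu_*$ for $2\le d\le6$. Together with Section 3.1 and Theorem 3, this gives $\omega_d=\rho_d$ for $d\le6$. Appendix A.3 proves the asymptotic statements of Theorem 2.

## 4 Impossibility Results

**Theorem 3.** *For every integer $d\ge1$ and every $\varepsilon>0$, there is a finite unweighted congestion game with latencies $\ell_e(x)=a_ex^d$ and the following property. For every choice of nondecreasing functions $\hat\ell_e\ge\ell_e$, the modified game has a pure Nash equilibrium with $\hat C\ge(\rho_d-\varepsilon)C_{opt}$.*

We fix $\varepsilon\in(0,1/2)$ and prove the bound $\rho-6\varepsilon$. Put

$$\Gamma=\lceil\rho^2/\varepsilon\rceil,\qquad\Lambda=\rho\Gamma.$$

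Choose $c_0$ so large that $\lambda(s_{c_0})\ge\beta$ and $H:=(c_0+1)^d\ge32\Lambda/\mu_*^2$. In particular, $H\ge\beta$.

Section 4.1 chooses the load distributions and Section 4.2 builds a gadget from them. Section 4.3 proves the exchange lemma, and Section 4.4 assembles the game.

### 4.1 The Load Distributions

**Lemma 3 (Load Lemma).** *For $\mu\in(0,1)$ and $u>0$ there is a distribution $\pi_{\mu,u}$ on the nonnegative integers with the following properties.*

(a) *It is stochastically nondecreasing in $u$, is dominated by the Poisson law of mean $u/\mu$, and has mean at least $u$. Its support is bounded on compact parameter sets. It is continuous in $(\mu,u)$ outside finitely many rays through the origin.*

(b) *If $g(x)\ge\min\{x^d,H\}$ and $X\sim\pi_{\mu,u}$, then*

$$u\,\mathbb E\,g(X+1)-\mu\,\mathbb E[Xg(X)]\ge(1-\mu)\max\{L(u),0\}.$$

(c) *If also $1-\mu<B(c_0,u)$, the left side is at least $(1-\mu)Hu$.*

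*Proof.* Write $\theta=1-\mu$, $A=u/\mu$ and $s=1/A$. Extend $\mathrm{Er}(c,A)$ and $B(c,A)$ to real $c\ge0$ by linear interpolation.

Let $c'$ solve $B(c',A)=\theta$. Let $c''$ be the smaller of $c_0$ and the least maximizer in $\lambda(s)$. Define

$$\pi_{\mu,u}=\mathrm{Er}(\max\{c',c''\},A).$$

Both $c'$ and $c''$ are nondecreasing in $A$. By (2) with $g=1$, the mean is at least $A(1-\theta)=u$. This gives (a).

Call the left side in (b) $Q$. By (2), it is nonnegative.

Suppose first that $c''\ge c'$. If $c''$ is a maximizer, then $Q\ge u\lambda(s)\ge\theta L(u)$ by Lemma 1. Otherwise $c''=c_0$ and $s<s_{c_0}$, so $Q\ge u\lambda(s_{c_0})\ge\beta u\ge L(u)$.

Now suppose $c'>c''$, and put $c=\lfloor c'\rfloor$. By (2), there is $p\in[0,1]$ with

$$Q=\theta u\,[p\,g(c+1)+(1-p)g(c+2)],\qquad \theta\,[pI_c(s)+(1-p)I_{c+1}(s)]=1.$$

If $c\ge c_0$, then $Q\ge\theta Hu\ge\theta L(u)$. The hypothesis of (c) forces this case, which proves (c).

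If $c<c_0$, then $s_c\le s$. Consider

$$W(x)=pI_c(x/u)+(1-p)I_{c+1}(x/u).$$

Its coefficients are $u^{-j}\frac{(c+1)!}{(c+1-j)!}\big(1-\frac{pj}{c+1}\big)$, which form a log-concave sequence starting at $1$. Hence the coefficients of $(1-x)W(x)-1$ are first nonnegative and then nonpositive. This polynomial vanishes at $x=\mu$, so it is nonnegative on $(0,\mu]$.

Both $c$ and $c+1$ are maximizers at $s_c$, and $us_c\le\mu$. Therefore

$$Q\ge\theta u\lambda(s_c)W(us_c)\ge\frac{\theta u\lambda(s_c)}{1-us_c}\ge\theta L(u).\qquad∎$$

### 4.2 The Gadget

A *gadget* consists of a finite probability space of resources, an integer $q$, and a family $\mathcal S$ of strategies. Every strategy has probability at least $1/q$. The family includes $q$ *blocks* that partition the space.

Resource $e$ has latency $q\Pr[e]\,x^d$. We write a modification as $q\Pr[e]\,f_e(x)$, with $f_e$ nondecreasing and $f_e(x)\ge x^d$, and regard $f(x)$ as a random variable.

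A *state* is a multiset $m\in\mathbb N^{\mathcal S}$, with size $|m|$ and load function $Y$. A member $S$ pays $q\,\mathbb E[1_Sf(Y)]$. The *entry price* of a strategy $S$ is $q\,\mathbb E[1_Sf(Y+1)]$. The total cost satisfies

$$K(m)=q\,\mathbb E[Yf(Y)]\ge q\,\mathbb E Y^2\ge|m|^2/q\ge\rho(|m|-\rho q).\tag{5}$$

A state is *$P$-stable* if every member pays at most $P$ and every entry price is at least $P$. By (5), such a state has size at most $Pq$.

A *$P$-minimizer* is a state minimizing $\Phi(m)-P|m|$, where $\Phi$ uses the modified latencies. It exists and is $P$-stable, and no member gains by switching to another strategy of $\mathcal S$.

**Lemma 4 (Gadget Lemma).** *Let $0<\eta\le\varepsilon/(4\beta)$. There is a gadget such that, for every modification and every $P\in[1,\Lambda]$, at least one of the following holds.*

1. *The gadget is* light at $P$: *every state satisfies $P|m|\le K(m)+\eta(q+K(m))$.*
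2. *There is a* flexible pair at $P$: *two $P$-stable states of sizes $N$ and $N+1$, each satisfying $K(m)\ge P|m|-\eta q$. If $P\le\rho-\varepsilon$, the pair can be chosen with $N\le(1-\frac{\varepsilon}{2\beta})q$.*

*Proof.* **Parameters.** Put $Z=5H$, and choose the following positive numbers in order:

- $\zeta<1$ with $(H\Lambda)^2(2\Lambda+2)\zeta\le\mu_*\eta^2$;
- $\theta_1<\min\{B(c_0,\zeta/2),1-\mu_*\}$, and $\mu_1=1-\theta_1$;
- $\sigma=\theta_1\eta/(8Z)$;
- $\delta\le\zeta$ with $\Delta:=2\delta H\Lambda\le\theta_1\min\{\zeta,\eta\}/2$;
- integers $k\ge Z/\delta$ and $q\ge16H\Lambda^2/(\sigma\zeta)$.

Large integers $M$ and then $T$ will be chosen at the end.

For $v\ge0$, let $\bar\pi_{\mu,v}$ be the average of $\pi_{\mu,v+\xi}$ over $\xi\in[\delta,2\delta]$. It is jointly continuous, stochastically nondecreasing in $v$, and has mean at least $v+\delta$. Let $X_\mu(v,\cdot)$ be its quantile function, which is nondecreasing in both arguments.

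**Templates.** Take independent uniform variables $W_0$ and $(U_t,W_t)_{t\le T}$ on $[0,1)$. Call $t$ a *label*. The blocks are the events $O_j=\{\lfloor qW_0\rfloor=j\}$.

We define finite families $\mathcal V_h$ of nonnegative random variables, called *templates*. Each template comes with the set of labels used to build it. Let $\mathcal V_0=\{0\}$. The family $\mathcal V_{h+1}$ contains the functions $q1_{O_j}$ and all *children* built from the following data:

- a list $\psi_1,\dots,\psi_M\in\mathcal V_h$, and a label $t$ that none of them uses;
- a number $z\in[\zeta,Z]\cap\frac1M\mathbb Z$ and a number $\mu\in[\mu_*,\mu_1]\cap(\mu_*+\frac1M\mathbb Z)$;
- integers $0\le i<N\le Zq$.

Given these data, put

$$v=\frac zM\sum_j\psi_j,\qquad X=X_\mu(v,U_t),\qquad \phi_i=\#\{0\le a<X:\ a+\lfloor NW_t\rfloor\equiv i \pmod N\}.$$

The child is $(N/z)\phi_i$. In words, $X$ units of load are dealt cyclically to $N$ roles, and the child is the scaled share of role $i$.

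**Claim 1.**

(i) *Every $\psi\in\mathcal V_k\cup\mathcal V_{k+1}$ has $\mathbb E\psi\ge1$.*

(ii) *Every template in $\mathcal V_{k+1}$ is pointwise at least some template in $\mathcal V_k$.*

(iii) *Up to level $k+1$, every template is nondecreasing in each $U_t$ and uses at most $b=(M+1)^{k+1}$ labels. All templates and all the variables $X$ are bounded by an integer $D$ independent of $M$ and $T$.*

*Proof.* A child has mean $\mathbb EX/z\ge\frac1M\sum_j\mathbb E\psi_j+\delta/Z$. Thus templates in $\mathcal V_h$ have mean at least $\min\{1,h\delta/Z\}$, which gives (i).

For (ii), we show by induction that each template in $\mathcal V_{h+1}$ dominates one in $\mathcal V_h$ that uses a subset of its labels. For $h=0$, take $0$. Blocks belong to every later level. For a child, replace each list entry by a dominated one and keep the other data. This can only decrease $v$, $X$ and $\phi_i$.

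Part (iii) follows by induction from Lemma 3(a), since a child is at most $(X+N)/\zeta$. ∎

**Strategies.** The resources are the positive-probability atoms of the finite algebra generated by the blocks and by all the variables $X$ and $\lfloor NW_t\rfloor$ used up to level $k+1$.

A set $S$ of resources belongs to $\mathcal S$ if, for some $\psi\in\mathcal V_{k+1}$ and $w\ge1$,

$$H\,\mathbb E(w\psi-q1_S)^+\le w-1.\tag{6}$$

Thus a strategy may omit part of a template, provided that the template is scaled up. The blocks qualify with $w=1$.

By (6) and Claim 1(ii), every random variable $F$ with $0\le F\le HP$ satisfies

$$\mathbb E[\psi F]\ge P\ \ \forall\psi\in\mathcal V_k\quad\Longrightarrow\quad q\,\mathbb E[1_SF]\ge wP-(w-1)P=P\ \ \forall S\in\mathcal S.\tag{7}$$

Taking $F=P=1$ shows that every strategy has probability at least $1/q$.

**A fractional equilibrium.** Fix $f$ and $P$. Put $g=\min\{f,HP\}$ and $P^\pm=P\pm\sigma$.

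Consider $\alpha\in\mathbb R_{\ge0}^{\mathcal V_k}$ with $z:=\sum_\psi\alpha_\psi\le Z$, and $\mu\in[\mu_*,\mu_1]$. Define

$$v=\sum_\psi\alpha_\psi\psi,\qquad F=\sum_x\bar\pi_{\mu,v}(x)g(x+1),\qquad J=\mathbb E\sum_x\bar\pi_{\mu,v}(x)\,xg(x).$$

Apply Brouwer's theorem to the map that projects

$$\big((\alpha_\psi+P^+-\mathbb E[\psi F])_\psi,\ \ \mu+J-zP^-\big)$$

onto this compact convex domain. At a fixed point:

- $\mathbb E[vF]\le zP^+$;
- if $z<Z$, then $\mathbb E[\psi F]\ge P^+$ for all $\psi\in\mathcal V_k$;
- $J>zP^-$ implies $\mu=\mu_1$, and $J<zP^-$ implies $\mu=\mu_*$.

In fact $z<Z$. For $u\ge1$, Lemma 3(a) and the Paley–Zygmund inequality give $\Pr_{\pi_{\mu,u}}[X\ge u/2]\ge\mu_*^2/8$. Hence $F\ge\mu_*^2H/8\ge2P^+$ wherever $v\ge2H$. It follows that $\mathbb E[v;\,v\ge2H]\le z/2$. Therefore $z\le\mathbb Ev\le2H+z/2$, so $z\le4H$.

**The case $z<\zeta$.** Here $\mathbb Ev\le\mathbb E[vF]\le2\Lambda\zeta$. The probability of a positive load under $\bar\pi_{\mu,v}$ is at most $(v+2\delta)/\mu_*$. The choice of $\zeta$ therefore gives $\|F-g(1)\|_2\le\eta$.

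For any state $m$ with loads $Y$, (7) and (5) give

$$P|m|\le q\,\mathbb E[YF]\le K(m)+\eta q\|Y\|_2\le K(m)+\eta\sqrt{qK(m)}.$$

Thus the gadget is light at $P$.

**The case $z\ge\zeta$.** We first bound the fractional cost.

**Claim 2.** *We have $J\le zP^-$. If $P\le\rho-\varepsilon$, then $J/P^-\le1-(\varepsilon-\eta)/\beta$.*

*Proof.* If $J>zP^-$, then $\mu=\mu_1$. Apply Lemma 3(c) where $v\ge\zeta/2$, and nonnegativity elsewhere:

$$zP^++\Delta-\mu_1J\ge\theta_1H\,\mathbb E[v;\,v\ge\zeta/2]\ge\theta_1Hz/2\ge2\theta_1zP^+.$$

Since $\Delta\le\theta_1zP^+/2$, this gives $J\le(1-\theta_1/2)zP^+<zP^-$, a contradiction.

Now suppose $P\le\rho-\varepsilon$, and put $y=J/P^-\le z$. Lemma 3(b) and $\mathbb Ev\ge z$ give

$$zP^++\Delta-\mu J\ge(1-\mu)L(z).$$

We may replace $z$ by $y$ in this inequality. Indeed, if $y<z$, then $\mu=\mu_*$, and $(1-\mu_*)L$ has slope $\rho\ge P^+$.

Consequently $J\ge L(y)-(2\sigma Z+\Delta)/\theta_1\ge L(y)-\eta$. Together with $J\le(\rho-\varepsilon)y$, this gives

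$$1-y\ge\frac{\varepsilon-\eta}{\beta-\rho+\varepsilon}\ge\frac{\varepsilon-\eta}{\beta}.\qquad∎$$

The actual loads will omit units that are too expensive. On each resource, let $h$ be the largest $x\ge1$ with $f(x)\le HP$, or $0$ if there is none. Then $h\le H\Lambda$.

Draw $X$ from $\bar\pi_{\mu,v}$ and put $Y=\min\{X,h\}$. Define $J_1=\mathbb E[Yf(Y)]$ and $J_2=\mathbb E[X-Y]$. Pointwise comparison gives

$$J_1+HP\,J_2\le J\le zP^-.$$

Set $N_0=\lceil q(J_1+\sigma z/2)/P\rceil$. For both $N=N_0$ and $N=N_0+1$, the choice of $q$ gives

$$N\ge H\Lambda,\qquad \frac{qJ_1}{N}\le P-\frac\sigma2,\qquad HJ_2\le z-\frac Nq-\frac{\sigma\zeta}{4\Lambda},\qquad qJ_1\ge PN-\frac{\eta q}2.\tag{8}$$

Also $N_0/q\le J/P^-+\eta$. By Claim 2, this is at most $1-\varepsilon/(2\beta)$ when $P\le\rho-\varepsilon$. It remains to realize these averages by states.

**Realization.** Sample $M$ templates independently from $\alpha/z$. Round $z$ up and $\mu$ down to their grids, obtaining $\tilde z$ and $\tilde\mu$. For some sample, the resulting intensity $\tilde v$ satisfies $\|\tilde v-v\|_2=O(ZD/\sqrt M)$.

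By uniform continuity of $\bar\pi$, replacing $(\mu,v)$ by $(\tilde\mu,\tilde v)$ changes $J_1$, $J_2$ and every $\mathbb E[\psi F]$ by $o(1)$ as $M\to\infty$. This is uniform in $f$, $P$ and $T$.

Next we find a label on which the modification has little influence. Consider the following finite collection of random variables, all bounded by $H\Lambda$:

$$g(x)\ \ (x\le D+1),\qquad 1_{\{a<\min(x,h)\}},\qquad 1_{\{a<\min(x,h)\}}f(\min(x,h))\ \ (0\le a<x\le D).$$

For a set $\mathcal A$ of labels and a variable $R$ in this collection, let $\bar R$ be its conditional expectation given $W_0$ and the variables with labels in $\mathcal A$.

Start with the labels used by the sample. Whenever adding at most $b+1$ labels increases $\sum_R\|\bar R\|_2^2$ by more than $1/M^2$, add them. The number of rounds is bounded independently of $T$, $f$ and $P$. For $T$ large enough, some label $t$ is therefore outside the final set $\mathcal A$.

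By orthogonality and Cauchy–Schwarz,

$$|\mathbb E[\chi(R-\bar R)]|\le D/M\tag{9}$$

whenever $|\chi|\le D$ and $\chi$ depends only on $W_0$, on $\mathcal A$, and on at most $b+1$ further labels.

Now let $X=X_{\tilde\mu}(\tilde v,U_t)$ and $Y=\min\{X,h\}$. For $0\le i<N$, define

$$S_i=\{(i-\lfloor NW_t\rfloor)\bmod N<Y\}.$$

Since $Y\le N$, these sets have total load exactly $Y$. Also $1_{S_i}\le\phi_i$, where $\phi_i$ is the corresponding role in the child construction.

Expand over the values of $X$ and of the offset $(i-\lfloor NW_t\rfloor)\bmod N$, and apply (9). Given $W_0$ and the variables in $\mathcal A$, the offset is uniform and independent of $X$. We obtain

$$q\,\mathbb E[1_{S_i}f(Y)]=\frac{qJ_1}N+o(1),\qquad \mathbb E[\phi_i-1_{S_i}]=\frac{J_2}N+o(1).$$

For large $M$, (8) shows that each $S_i$ pays at most $P$ and that the total cost is at least $PN-\eta q$. It also shows that $S_i$ satisfies (6), with $\psi=(N/\tilde z)\phi_i$ and $w=\tilde zq/N$. Thus $S_i\in\mathcal S$.

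Finally, fix $\psi\in\mathcal V_k$, which may itself use the label $t$. Given all variables except $U_t$, both $\psi$ and $\bar g(X+1)$ are nondecreasing in $U_t$. They are therefore nonnegatively correlated. Using (9) before and after this step,

$$\mathbb E[\psi g(X+1)]\ge\mathbb E\Big[\psi\sum_x\bar\pi_{\tilde\mu,\tilde v}(x)\,\bar g(x+1)\Big]-o(1)=\mathbb E[\psi F]-o(1)\ge P.$$

Since $f(Y+1)\ge g(X+1)$, (7) shows that all entry prices are at least $P$. The two values of $N$ give a flexible pair. All error terms were uniform, so one choice of $M$ and $T$ works for all $f$ and $P$. ∎

### 4.3 Changing the Number of Players

**Lemma 5 (Exchange Lemma).** *For each gadget there is an integer $G$, independent of the modification, with the following properties.*

(a) *Any two $P$-minimizers are joined by a sequence of $P$-minimizers whose consecutive sizes differ by at most $G$.*

(b) *Take any number of disjoint copies, possibly with different modifications, and let $m$ consist of a $P$-minimizer in each copy. For every $n$, some potential minimizer $m'$ among the states of total size $n$ satisfies*

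$$\|m-m'\|_1\le G\big(2G+1+\big||m|-n\big|\big).$$

*Proof.* Extend each vector in $\mathbb Z^{\mathcal S}$ by its vector of resource loads. Write $r\sqsubseteq r'$ if every extended coordinate of $r$ lies between $0$ and the corresponding coordinate of $r'$.

By Dickson's lemma there are finitely many minimal nonzero vectors. Let $G$ bound their $\ell_1$-norms. Every vector $r'$ is a sum of minimal *pieces* $r\sqsubseteq r'$, and every subsum is also $\sqsubseteq r'$.

Monotonicity makes the potential a sum of convex functions of the loads. Hence

$$\Phi(m'+r)+\Phi(m-r)\le\Phi(m')+\Phi(m)\qquad\text{if }r\sqsubseteq m-m'.\tag{10}$$

If $m$ and $m'$ are $P$-minimizers, (10) shows that $m'+r$ is one too. Adding the pieces one by one proves (a).

For (b), choose $m'$ closest to $m$, and decompose $m-m'$ into pieces copy by copy. No nonempty subsum $r$ has total size zero. Otherwise $\Phi(m-r)\ge\Phi(m)$, and (10) makes $m'+r$ a closer minimizer.

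The sizes of the pieces lie in $[-G,G]$ and sum to $|m|-n$. Order them greedily so that all partial sums stay within distance $G$ of the interval between $0$ and $|m|-n$. The partial sums are distinct, so there are at most $2G+1+\big||m|-n\big|$ pieces. ∎

### 4.4 The Game

Use the gadget of Lemma 4 with

$$\eta=\frac{\varepsilon^2}{8\rho\beta(1+\Lambda^2)}.$$

Take $C$ copies, divided into *groups* of $\Gamma$ copies, and $n=qC$ players. We choose $p>0$ sufficiently small in terms of the preceding constants, and then $C$ sufficiently large. Below, $O(1)$ denotes a quantity bounded independently of $C$ and of the modification.

A *compound strategy* of a group is a nonempty union of strategies from distinct copies in that group. Let $\mathcal S^+$ denote the set of compound strategies of a group.

Each player receives an independent *tag* for each group. With probability $1-p$ the tag is $*$, and she may use any single-copy strategy of that group. Otherwise the tag is a uniformly random element of $\mathcal S^+$, which is then her only strategy in that group.

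Put $\gamma=p/(2|\mathcal S^+|)$ and $B_0=\Gamma\Lambda q$. For large $C$, we can fix tags with these properties:

- **(T1)** Each player and each group has at most $2pn$ tags other than $*$.
- **(T2)** Each compound strategy is the tag of at least $\gamma n$ players.
- **(T3)** Given at least $\gamma n$ players and at least $\gamma n/B_0$ compound strategies in distinct groups, one of the players has one of these strategies as a tag.

The first two follow from Chernoff bounds. For (T3), there are $e^{O(n)}$ choices, and each fails with probability $e^{-\Omega(n^2)}$.

We describe profiles by lists of $n$ *slots*, each a compound strategy. Some single-copy slots are declared *open*, and the others are *closed*. A player *fits* a slot if it is her tag, or if it is open and her tag for its group is $*$.

**Lemma 6 (Matching Lemma).** *Suppose that at least $4pn$ groups contain an open slot, and that each group contains at most $B_0$ closed slots. Then the players can be perfectly matched to slots that they fit.*

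*Proof.* Otherwise Hall's theorem gives a set $\mathcal Z$ of slots and a set $\mathcal Q$ of players, none fitting any of these slots, with $|\mathcal Z|+|\mathcal Q|>n$.

By (T1), every player fits at least $2pn$ slots, so $|\mathcal Q|>2pn\ge\gamma n$. By (T1) again, $\mathcal Z$ contains no open slot. By (T2), $|\mathcal Z|>\gamma n$. Thus $\mathcal Z$ meets at least $\gamma n/B_0$ groups, contradicting (T3). ∎

Taking all blocks as open slots gives $C_{opt}\le n$.

**Proof of Theorem 3.** Fix a monotone modification.

**Usable copies.** Call a copy *usable* if some strategy has entry price less than $\rho-2\varepsilon$ when the copy is empty. Put $\kappa=\varepsilon^2/\rho^3$.

Suppose that fewer than $\kappa C$ copies are usable. In a profile of cost at most $\rho n$, (5) and Cauchy–Schwarz show that at most $n\sqrt{\kappa\rho}$ players use such copies. All other players pay at least $\rho-2\varepsilon$. Hence every profile costs at least $(\rho-3\varepsilon)n$, and we are done.

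Otherwise at least $\kappa C/\Gamma\ge5pn$ groups contain a usable copy. *Reserve* $\lceil4pn\rceil$ of these groups. For $P\ge\rho-2\varepsilon$, every $P$-minimizer of a usable copy is nonempty.

**Plans.** Call a member of a state *cheap* if it pays at most $\rho$ and the state has size at most $\rho q$. By (5), the cost of a state is at least $\rho$ times its number of non-cheap members.

A *plan at price* $P\ge\rho-2\varepsilon$ treats each group in one of three ways.

- In a *reserved* group, every copy receives a $P$-minimizer.
- A non-reserved group may be *ordinary* if $P\le\Lambda$. Each copy receives either a flexible pair at $P$ or, if it is light at $P$, a $P$-minimizer.
- A non-reserved group may be *merging* if $P\ge\Lambda$. Each copy receives a $P$-minimizer. We number its cheap members $1,2,\dots$, and merge members with the same number from different copies into one slot.

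All other members form slots of their own. A merged slot pays at most $\rho\Gamma=\Lambda\le P$. Lemma 4 shows that a plan exists at every such price.

Let $a$ be the number of slots when all merges are made and the smaller state of each flexible pair is used. We can increase this number one at a time, by switching to the larger state of a pair or by detaching a member from a merged slot. Let $a^+$ be the largest number obtainable.

**Claim 3.** *If $a\le n\le a^+$, the plan yields a pure equilibrium.*

*Proof.* Realize the plan with $n$ slots. Declare the unmerged members of minimizers open, and apply Lemma 6.

Every player pays at most $P$, and a deviation into a copy that she does not currently use costs at least $P$. A player matched through her tag has no other strategy in her group. A player matched through $*$ can also move within her copy, but that copy is in a minimizer, so she cannot gain. ∎

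**Claim 4.** *Every realization of a plan costs at least $(\rho-2\varepsilon)a-3\varepsilon n$.*

*Proof.* For each copy $c$, let $a_c$ be its number of non-cheap members if its group is merging. Otherwise let $a_c$ be the size of its smaller, or only, state. Then $a\le\sum_ca_c+\rho n/\Gamma$.

A non-reserved copy has cost at least $(\rho-2\varepsilon)a_c-\eta(1+\Lambda^2)q$. This follows from the bound on non-cheap members, the definition of a flexible pair, or lightness together with $K\le\Lambda^2q$.

A reserved copy has cost at least $\rho a_c-\rho^2q$, by (5). There are at most $5pn\Gamma$ reserved copies. Summing proves the claim for small $p$. ∎

**Claim 5.** *Some plan has $n-O(1)\le a\le n$.*

*Proof.* We first find a plan with $a\le n$ at a price in $[\rho-2\varepsilon,\rho-\varepsilon]$. Put $\gamma_0=2\eta(1+\Lambda^2)$.

If a copy is not light at $P$, it has a flexible pair with $N\le(1-\frac\varepsilon{2\beta})q$. If it is light at $P+\gamma_0$, then it is light at $P$, and each $P$-minimizer satisfies

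$$(P+\gamma_0)|m|\le P|m|+\eta(1+\Lambda^2)q.$$

Such a minimizer has size at most $q/2$.

For each copy, the prices covered by neither case lie in an interval of length $\gamma_0$. By averaging, there is a price $P_0\in[\rho-2\varepsilon,\rho-\varepsilon]$ that is exceptional for at most a $\gamma_0/\varepsilon$ fraction of the copies. Exceptional and reserved copies have size at most $\rho q$. For small $p$, we obtain

$$\frac an\le1-\frac\varepsilon{2\beta}+\frac{\rho\gamma_0}\varepsilon+5pq\Gamma\rho\le1.$$

At a sufficiently large price $P_1$, every minimizer has size greater than $\max\{n,\rho q\}$, so every plan has $a>n$.

There are finitely many plans with prices in $[P_0,P_1]$, and each is valid on a closed set of prices. By connectedness, some price $P$ admits both a plan with $a\le n$ and a plan with $a>n$.

Transform one into the other. If $P\le\Lambda$, change one group at a time; each step changes $a$ by at most $\Gamma\Lambda q$. If $P>\Lambda$, change one copy at a time along the sequences of Lemma 5(a); each step changes $a$ by at most $G+2\rho q$. A step crossing $n$ gives the claim. ∎

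**Conclusion.** Take the plan of Claim 5. If $a^+\ge n$, Claims 3 and 4 give a pure equilibrium of cost at least $(\rho-5\varepsilon)n-O(1)$.

Otherwise $a^+-a=O(1)$, so the plan has only $O(1)$ flexible pairs and merges. Undo the merges and replace each flexible pair by a $P$-minimizer. Such pairs occur only when $P\le\Lambda$, so their replacements have size $O(1)$. We obtain a state $m$ consisting of $P$-minimizers, with $|m|=n+O(1)$.

Lemma 5(b) gives a potential minimizer $m'$ of size $n$ with $\|m-m'\|_1=O(1)$. At least $5pn-O(1)$ groups are nonempty in $m'$. Lemma 6, with all slots open, therefore assigns its members to the players.

No deviation to a single-copy strategy is profitable, because $m'$ minimizes the potential. A deviation to a compound strategy costs at least as much as a deviation to one of its parts. Thus $m'$ is a pure equilibrium.

In all but $O(1)$ copies, $m'$ agrees with the plan, and the per-copy bounds in Claim 4 apply. In each remaining copy, (5) gives cost at least $\rho a_c-O(1)$. Hence $m'$ also costs at least $(\rho-5\varepsilon)n-O(1)$.

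For large $C$, both cases give $\hat C\ge(\rho-6\varepsilon)n\ge(\rho-6\varepsilon)C_{opt}$. ∎

## References

- [AAE05] B. Awerbuch, Y. Azar, A. Epstein. The price of routing unsplittable flow. STOC 2005.
- [ADGMS11] S. Aland, D. Dumrauf, M. Gairing, B. Monien, F. Schoppmann. Exact price of anarchy for polynomial congestion games. *SIAM J. Comput.*, 2011.
- [BV19] V. Bilò, C. Vinci. Dynamic taxes for polynomial congestion games. *ACM Trans. Econ. Comput.*, 2019.
- [CCSV26a] G. Christodoulou, V. Christoforidis, A. Sgouritsa, I. Vlachos. Improving the price of anarchy via predictions in parallel-link networks. WWW 2026.
- [CCSV26b] G. Christodoulou, V. Christoforidis, A. Sgouritsa, I. Vlachos. Learning-augmented coordination mechanisms. arXiv:2610.36508.
- [CK05] G. Christodoulou, E. Koutsoupias. The price of anarchy of finite congestion games. STOC 2005.
- [CKK10] I. Caragiannis, C. Kaklamanis, P. Kanellopoulos. Taxes for linear atomic congestion games. *ACM Trans. Algorithms*, 2010.
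- [CKN09] G. Christodoulou, E. Koutsoupias, A. Nanavati. Coordination mechanisms. *Theor. Comput. Sci.*, 2009.
- [CMP14] G. Christodoulou, K. Mehlhorn, E. Pyrga. Improving the price of anarchy for selfish routing via coordination mechanisms. *Algorithmica*, 2014.
- [Erl17] A. K. Erlang. Solution of some problems in the theory of probabilities of significance in automatic telephone exchanges. 1917.
- [EW20] F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms*, 2020.
- [Fei98] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
- [FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- [Gra75] J. Graver. On the foundations of linear and integer linear programming I. *Math. Program.*, 1975.
- [MSW04] K. Murota, H. Saito, R. Weismantel. Optimality criterion for a class of nonlinear integer programs. *Oper. Res. Lett.*, 2004.
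- [PCFM21] D. Paccagnan, R. Chandan, B. Ferguson, J. Marden. Optimal taxes in atomic congestion games. *ACM Trans. Econ. Comput.*, 2021.
- [PG24] D. Paccagnan, M. Gairing. In congestion games, taxes achieve optimal approximation. *Oper. Res.*, 2024.
- [Ros73] R. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *Int. J. Game Theory*, 1973.
- [Rou15] T. Roughgarden. Intrinsic robustness of the price of anarchy. *J. ACM*, 2015.
- [SV20] A. Skopalik, V. Ravindran Vijayalakshmi. Improving approximate pure Nash equilibria in congestion games. arXiv:2007.15520.
- [WYC16] T.-L. Wang, C.-K. Yeh, H.-L. Chen. An improved tax scheme for selfish routing. ISAAC 2016.

## A Arithmetic Lemmas

### A.1 Proof of Lemma 1

Let $X\sim\mathrm{Er}(c,1/s)$. Denote the mean of $c-X$ by $\nu=\nu_c(s)=sI_c'/I_c$, and its variance by $V=s\,d\nu/ds$.

Consecutive probabilities of $c-X$ have ratios $(c-j)s$. Increasing these ratios increases the mean, so $\nu$ increases in $c$ and in $s$. Equations (1) and (2) give

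$$\frac{I_{c+1}}{I_c}=1+(\nu+1)s,\qquad V=\mathbb EX-\frac{\nu}{sI_c}\le\frac1s.$$

Define $s_c$ by $I_{c+1}/I_c=(\frac{c+2}{c+1})^d$. The left side exceeds $1+s$ or equals it, and increases in both $c$ and $s$. The right side decreases to $1$ with $c$. This proves (a).

For (b), it suffices to show that

$$\frac{\lambda(s)}{(1-\sqrt{\mu_*s})^2}\quad\text{is minimized on }(0,1/\mu_*)\text{ at }s=\mu_*.\tag{11}$$

Indeed, (b) is trivial for $u\le\mu_*$. For $u>\mu_*$, it follows from (11) and $(1-\mu_*/u)(1-us)\le(1-\sqrt{\mu_*s})^2$.

Let $c$ be the maximizer at $s$, and put $y(s)=s(1+1/\nu)^2$, with $y=\infty$ when $c=0$. The derivative of the function in (11) has the sign of $y-1/\mu_*$. So we need $y\le1/\mu_*$ to the left of $\mu_*$, and $y\ge1/\mu_*$ to its right.

As $s$ increases, $y$ jumps upward at each breakpoint. Between breakpoints, $y'$ has the sign of $\nu(\nu+1)-2V$. This is the sign of $D_c=3sI_c'^2-I_c(I_c'+2sI_c'')$, where

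$$\begin{aligned}
D_1&=-1+2s,\\
D_2&=-2-4s+20s^2+24s^3,\\
D_3&=-3-18s+252s^3+540s^4+432s^5,\\
D_4&=-4-40s-120s^2+384s^3+3840s^4+10944s^5+16704s^6+11520s^7.
\end{aligned}$$

Each polynomial has one sign change. By substitution, they are nonnegative for $s\ge\frac12,\frac25,\frac27,\frac14$, respectively.

**Degree $d\ge2$.** Let $\mu_*$ be any minimizer. Its one-sided optimality conditions are $y(\mu_*-)\le1/\mu_*\le y(\mu_*+)$. It therefore suffices to show that $\max\{y,1\}$ is nondecreasing. We check that, for $c\ge1$, either $y\le1$ or $y'\ge0$.

- *$c\le3$.* The ratios $I_{c+1}/I_c$ at $s=\frac12,\frac25,\frac27$ are below $\frac94,\frac{16}9,\frac{25}{16}$, respectively. Thus $s\ge s_c$ exceeds the corresponding threshold, and $D_c\ge0$.
- *$c=4$ and $s\ge\frac14$.* Here $D_4\ge0$.
- *$c\ge5$ and $s\ge\frac14$.* Here $\nu\ge\nu_5(\frac14)>1.79$, so $\nu^3\ge2(\nu+1)$. If $y>1$, then $2V\le2/s<2(1+1/\nu)^2\le\nu(\nu+1)$.
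- *$c\ge4$ and $s<\frac14$.* We show $\nu\ge1$, which gives $y<1$. If $\nu<1$, then $s\ge s_c$ implies $2s>(2c+3)/(c+1)^2$, so $1/s<c+0.6$. The ratios $(c-j)s$ are then at least $(4-j)/4.6$ for $j\le4$. Hence $\nu\ge\nu_4(1/4.6)>1.08$, a contradiction.

**Degree $d=1$.** Take $\mu_*=s_1=(\sqrt{17}-1)/8$, so that $1/\mu_*>2.56$. Once (11) is proved, the case $u=1$ of (b) shows that this point is a minimizer.

- *$c=1$.* Here $y=(1+2s)^2/s\ge8$.
- *$c=2$.* Substitution gives $\frac3{13}<s_2<\frac14$ and $s_1<\frac25$. Since $D_2$ changes sign once, $y$ is bounded by its values at $\frac3{13}$ and $\frac25$, computed with $c=2$. These are below $2.551$ and $2.445$.
- *$c\ge3$.* Here $s<\frac14$, and it suffices to show $\nu\ge\frac12$, which gives $y\le\frac94$. Otherwise $s>\frac{2}{3(c+1)}$, so the ratios are at least $(3-j)/6$ for $j\le3$. This gives $\nu\ge\nu_3(\frac16)=\frac{33}{61}$, a contradiction. ∎

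### A.2 Degrees Two to Six

For $d=2$, $\mu_*=s_2$ is the positive root of $54s^3+22s^2-5s-7$. It is optimal because $(1-s)I_2$ decreases to its right and $(1-s)I_3$ increases to its left.

For $d=3,4$, $\mu_*$ is the positive root of $12s^3-3s-1$. It maximizes $(1-s)I_3$, and $c=3$ attains $\lambda(\mu_*)$. For $d=5,6$, the same statements hold with $120s^4-36s^2-16s-3$ and $c=4$.

Maximizing over real $y$ shows that (4) follows from

$$(1+1/x)^{k+1}\le\mu\,(1+1/k)\,((k+1)\lambda)^{1/k}.\tag{12}$$

Put $\lambda=\lambda(\mu_*)$ and $x_d=\lfloor2\lambda^{1/d}\rfloor$. The last two columns evaluate (12) at $k=d$ and $x=x_d+1$.

| $d$ | $\mu_*$ | $\lambda$ | $x_d$ | Left side | Right side |
|---|---|---|---|---|---|
| 2 | 0.4473 | 3.922 | 3 | < 1.96 | > 2.30 |
| 3 | 0.6200 | 9.702 | 4 | < 2.08 | > 2.79 |
| 4 | 0.6200 | 38.81 | 4 | < 2.49 | > 2.89 |
| 5 | 0.7282 | 118.86 | 5 | < 2.53 | > 3.24 |
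| 6 | 0.7282 | 594.3 | 5 | < 2.95 | > 3.40 |

By monotonicity, (12) holds for all $k\le d$ and $x\ge x_d+1$. Since $2\lambda^{1/(d-1)}\ge x_d+1$, the only remaining case of Lemma 2 is $k=d$ and $x=x_d$.

In that case, $y\ge3$ is immediate from $x_d+1\le3\lambda^{1/d}$. The cases $y=1,2$ follow by substitution. The only tight one is $d=2$, $y=1$, where equality follows from (1) at the breakpoint $s_2$.

### A.3 Large Degrees

Let $E_d=\max_c(c+1)^d/c!$. For $s\in[\frac14,1]$ we have $c!\,s^c\le I_c(s)\le e^4c!\,s^c$. Comparing consecutive terms shows that the maximizer of $(c+1)^d/(c!\,s^c)$ is $(1+o(1))d/\ln d$, uniformly in this range.

Stirling's formula gives $E_d^{1/d}\sim d/(e\ln d)$. For large $d$ we also obtain

$$E_d/e\le\lambda(1)\le\rho_d\le d\,\lambda(1-1/d)\le2dE_d,\qquad\lambda(1/4)=E_d\,e^{O(d/\ln d)}.$$

This proves the estimate for $\rho_d$.

**Upper bound on $\omega_d$.** Apply Lemma 2 with $j=2$ and $\mu=\frac12$. The relevant $x$ are at least $(3/e-o(1))d/\ln d$. The left side of (12) is thus at most $d^{e/3+o(1)}$, while its right side is $\Omega(d/\ln d)$. Since $e<3$, we get $\omega_d\le2\lambda(1/4)$ for large $d$.

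**Lower bound on $\omega_d$.** Consider a prediction-free mechanism with finite ratio $\omega$, and let $c$ attain $E_d$. Run it on increasingly many resources of latency $x^d$. Forcing $x$ players onto one resource shows that $\hat\ell_e(x)\le\omega x^d$. By compactness, there is a function $f\ge x^d$ on $\{1,\dots,c+1\}$ that is approximated arbitrarily well by arbitrarily many resources of a single instance.

Consider the points

$$\big(xf(x)-yf(x+1),\ \ xf(x)-\omega y^{d+1}\big),\qquad0\le x\le c,\quad0\le y\le2.$$

No convex combination has a negative first coordinate and a positive second coordinate. Otherwise take rational weights and use the usual cyclic construction with $c+2$ players. For each pair $(x,y)$, form a proportional number of rings of $c+2$ resources. In each ring, player $i$'s first strategy takes $x$ consecutive resources starting at $i$, and her second takes the next $y$. The first strategies form an equilibrium whose cost exceeds $\omega$ times the original cost of the second strategies.

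Separate the convex hull from this open quadrant. The point $(x,y)=(1,0)$ shows that we obtain a multiplier $t\in[0,1]$ with

$$yf(x+1)\le t\omega y^{d+1}+(1-t)xf(x)\le\omega y^{d+1}+xf(x).$$

Put $j=\lceil0.8c\rceil$, so that $j!\ge2^d$ for large $d$. Using $y=1$ gives $f(j+1)\le e\,\omega\,j!$. Using $y=2$ for $j<x\le c$ then gives

$$(c+1)^d\le f(c+1)\le(e+c)\,\omega\,c!\,2^{j-c}.$$

Therefore $\omega\ge E_d\,2^{c-j}/(e+c)=\rho_d\,e^{\Omega(d/\ln d)}$. This completes the proof of Theorem 2. ∎
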